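# On the Hardness of Online Nonconvex Optimization under Pointwise Function Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the local regret in online nonconvex optimization are commonly stated through the function variation $V_T=\sum_t\sup_x|f_t(x)-f_{t-1}(x)|$, which adds up changes even when they occur at unrelated points. We ask how far these bounds extend to the pointwise variation $W_T=\sup_x\sum_t|f_t(x)-f_{t-1}(x)|$. We consider bounded smooth losses on $\mathbb R^d$, fixed in advance, with $W_T\le W$ for a known $W\ge1$. When $d\ge C\log^3T$, we prove that the minimax local regret with one exact gradient per round is
$$\Theta\Big(T\min\Big\{1,\frac{\log(W\log T)}{\log T}\Big\}\Big).$$
Thus a constant budget on $W_T$ allows regret $T\log\log T/\log T$ and no better, whereas a constant budget on $V_T$ allows constant regret. The lower bound holds for all randomized algorithms, even those that see every past loss in full. The same rate is optimal with one stochastic gradient of variance at most $\sqrt T$, and with one function value if also $d\le T^{1/4}$. In each fixed dimension, with exact gradients and $W\le T$, the minimax rate is $\Theta(T^{d/(d+1)}W^{1/(d+1)})$.

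## 1 Introduction

In online nonconvex optimization, an agent chooses points $x_1,\dots,x_T$ against changing losses $f_1,\dots,f_T$, and learns about $f_t$ only after committing to $x_t$. Since global minima are out of reach, performance is often measured by the local regret $\sum_t\|\nabla f_t(x_t)\|^2$. Guan et al. (2024) studied this quantity with one oracle call per round. They proved upper bounds of order $1+V_T$ for exact gradients, $\sigma\sqrt{(1+V_T)T}$ for stochastic gradients, and $d\sqrt{(1+V_T)T}$ for function values. They also showed that the first two are optimal among linear-span algorithms.

This leaves room for improvement in the measure $V_T$ itself. Consider a system in which some configuration changes its performance every day, although each configuration changes only a few times overall. Then $V_T$ is linear in $T$, and all three bounds are vacuous. Yet the loss at every single point has bounded total variation, that is, $W_T=O(1)$. This raises two questions.

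- *Q1: Can $V_T$ be replaced by $W_T$ in the known bounds, possibly with a better algorithm or richer feedback?*
- *Q2: If not, does a small $W_T$ permit sublinear local regret at all, and at what optimal rate?*

### 1.1 Our Contributions

We work with bounded smooth losses fixed in advance and a known budget $W_T\le W$, where $W\ge1$. Write
$$r(T,W):=\min\{1,\ \log(W\log T)/\log T\}.$$

- **Single gradient oracle (SGO).** For $d\ge C\log^3T$, every randomized algorithm has worst-case expected regret $\Omega(T\,r(T,W))$, even with full information. This answers Q1 in the negative. Online gradient descent can have linear regret, but a restarted version that reuses stored gradients achieves $O(T\,r(T,W))$ in every dimension. So, in high dimension, sublinear regret is possible exactly when $W=T^{o(1)}$. For fixed $d$ and $W\le T$, the optimal rate is $T^{d/(d+1)}W^{1/(d+1)}$.
- **Single stochastic gradient oracle (SSGO).** The bound $O(T\,r(T,W))$ persists when the variance is at most $\sqrt T$. It is optimal for $d\ge C\log^3T$.
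- **Single value oracle (SVO).** The same bound holds for $d\le T^{1/4}$. It is again optimal if also $d\ge C\log^3T$.

The main difficulty is the lower bound. A bounded smooth function has nearly stationary points in every large ball. The adversary must displace all of them in every round, while changing the loss at each point by only a bounded total amount.

### 1.2 Related Work

**Online nonconvex optimization:** Hazan et al. (2017) introduced local regret for window-averaged losses and showed that linear regret is unavoidable without averaging. Roy et al. (2019), Guan et al. (2024), and Robert & Bianchin (2026) bound unaveraged gradient norms through $V_T$. Hallak (2026) uses the analogous sum of suprema for gradients. The closest lower bounds are those of Guan et al. (2024). Since $W_T\le V_T$, they carry over to our setting, but at $W=1$ they give only $\Omega(1)$ for SGO and $\Omega(\sigma\sqrt T)$ for SSGO, for linear-span algorithms. We know of no earlier characterization of local regret under $W_T$.

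**Measures of variation:** Besbes et al. (2015) studied convex losses under a budget on $V_T$, and we borrow their use of restarts. Chen et al. (2019) modeled spatially local changes by $L_p$ norms and found dimension-dependent exponents for convex losses. Our fixed-dimensional result shows a similar effect. Zhao et al. (2026) measure gradient variation at one comparator, for static regret with convex losses.

**Hard nonconvex functions:** Our construction adapts the gated chains and random embeddings of Carmon et al. (2020). Their chain is hard because its directions are hidden. Ours may be revealed after each round, and must instead change very little at every point. Giving each node of a tree a fresh label is the idea behind tree codes (Schulman, 1996). Periodic hard instances in one dimension appear in Chewi et al. (2023).

## 2 Preliminary

**Assumption 1.** *Each $f_t:\mathbb R^d\to\mathbb R$ satisfies $|f_t|\le1$ and $\|\nabla f_t\|\le1$, and $\nabla f_t$ is $1$-Lipschitz.*

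This is the assumption of Guan et al. (2024) with its constants set to one. Other fixed positive constants affect our bounds only by constant factors. Define
$$\mathfrak R(T):=\sum_{t=1}^T\|\nabla f_t(x_t)\|^2,\qquad W_T:=\sup_{x\in\mathbb R^d}\sum_{t=2}^T|f_t(x)-f_{t-1}(x)|.$$
Let $\mathcal F(T,W,d)$ be the set of sequences that satisfy Assumption 1 and $W_T\le W$. On this set, $\mathfrak R(T)\le T$ always holds.

Throughout, $T\ge16$ and $W\ge1$ are known to the agent, and the sequence is fixed before play. Logarithms are natural. Implied constants are absolute unless they carry a subscript, and we do not optimize them.

After choosing $x_t$, the agent receives one of the following.

- **SGO:** the vector $g_t=\nabla f_t(x_t)$.
- **SSGO:** a vector $g_t$ that, given the past and $x_t$, has mean $\nabla f_t(x_t)$ and satisfies $\mathbb E\|g_t-\nabla f_t(x_t)\|^2\le\sigma^2$.
- **SVO:** the value of $f_t$ at one point of its choice.
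- **Full information:** the entire function $f_t$.

A lower bound under full information applies to the other three models.

## 3 Online Nonconvex Optimization with SGO

### 3.1 Lower Bound on Local Regret

A small example shows that online gradient descent, $x_{t+1}=x_t-\eta_t\nabla f_t(x_t)$ with $x_1=0$, fails for every fixed sequence of stepsizes $\eta_t\ge0$. Choose $\psi:\mathbb R\to\mathbb R$ satisfying Assumption 1, with $\int|\psi'|\le1$ and $\psi'(0)=-c<0$. Put $s_t=c\sum_{i<t}\eta_i$ and $f_t(x)=\psi(x-s_t)$. Since $s_t$ is monotone, $W_T\le1$. However, $x_t=s_t$ for all $t$, so $\mathfrak R(T)=c^2T$.

In high dimension, no algorithm does much better.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $d\ge C\log^3T$. For every randomized algorithm with full information, some sequence in $\mathcal F(T,W,d)$ gives $\mathbb E[\mathfrak R(T)]\ge c\,T\,r(T,W)$.*

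In particular, no bound of the form $\mathrm{poly}(d,W)\,T^{1-\alpha}$ with $\alpha>0$ is possible.

*Proof Outline of Theorem 1.* We attach a loss to each leaf of a tree of depth $n$ and degree about $Wn$. At any point, at most one of these losses has squared gradient norm below $\Omega(1/n)$. The adversary visits the leaves in a randomized depth-first order, so the regret is $\Omega(T/n)$ as long as the tree has at least $T$ leaves. Each point is sensitive to only $O(Wn)$ nodes, which contribute $O(W)$ to its variation in total. A periodic embedding makes the losses bounded and extends these properties to all of $\mathbb R^d$. Appendices A.1 and A.2 contain the proof. □

### 3.2 Local Regret of Gradient Descent with Stored Gradients

A budget on $W_T$ helps only an agent that keeps returning to the same points. Algorithm 1 therefore restarts often, and repeats an earlier step exactly unless the gradient has changed appreciably. Set
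$$n=\max\Big\{1,\Big\lfloor\frac{\log T}{80\log(11W\log T)}\Big\rfloor\Big\},\qquad \epsilon=n^{-1/2}.\tag{1}$$

---
**Algorithm 1** Restarted Gradient Descent with Stored Gradients

**Input:** batch size $m$. The table $G$ starts empty and is never cleared.

Repeat the following epoch until $T$ rounds have passed. Set $y=0$, and then perform these steps $n$ times:

1. Play $x_t=y$ for $m$ rounds, and let $\hat g$ be the average of the resulting vectors $g_t$.
2. If $G(y)$ is undefined or $\|\hat g-G(y)\|>3\epsilon$, write $G(y)\leftarrow\hat g$.
3. Set $y\leftarrow y-G(y)$.
---

Although $W_T$ constrains only function values, it limits how often a gradient can change, independently of the dimension.

**Lemma 1.** *Let $(f_t)\in\mathcal F(T,W,d)$, $y\in\mathbb R^d$, and $s_1<t_1\le s_2<\dots\le s_q<t_q$. If $\|\nabla f_{t_j}(y)-\nabla f_{s_j}(y)\|\ge\epsilon$ for all $j$, then $q\le K:=3(8W/\epsilon^2)^4$.*

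**Theorem 2.** *Under SGO, Algorithm 1 with $m=1$ satisfies $\mathfrak R(T)=O(T\,r(T,W))$ on $\mathcal F(T,W,d)$, for every $d$.*

This deterministic linear-span algorithm matches Theorem 1.

*Proof Outline of Theorem 2.* By Lemma 1, each point has at most $K+1$ successors, so at most $(K+1)^n$ distinct points are played. Each of them costs $O(W)$ in the descent argument. Restarts and stale gradients cost $O(T/n)$. See Appendix A.3. □

### 3.3 Local Regret in Fixed Dimension

**Theorem 3.** *Let $d\ge1$ and $1\le W\le T$. A deterministic SGO algorithm achieves $\mathfrak R(T)=O(\sqrt d\,T^{d/(d+1)}W^{1/(d+1)})$ on $\mathcal F(T,W,d)$. Every randomized algorithm with full information has $\mathbb E[\mathfrak R(T)]=\Omega_d(T^{d/(d+1)}W^{1/(d+1)})$ on some sequence in this class.*

The upper bound also shows that, at $W=1$, the conclusion of Theorem 1 requires $d=\Omega(\log T/\log\log T)$.

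*Proof Outline of Theorem 3.* The algorithm confines its iterates to $O_d(n^d)$ lattice points. The adversary moves the stationary points through $n^d$ cells in dyadic order and perturbs them randomly for about $Wn$ rounds per cell. In both cases $n$ is of order $(T/W)^{1/(d+1)}$. See Appendix A.4. □

## 4 Online Nonconvex Optimization with SSGO

Under a constant budget on $V_T$, gradient noise raises the regret from a constant to order $\sqrt T$. Under a budget on $W_T$ in high dimension, even polynomially large noise leaves the rate unchanged.

**Theorem 4.** *Under SSGO with $\sigma^2\le\sqrt T$, Algorithm 1 with $m=\lceil T^{4/5}\rceil$ satisfies $\mathbb E[\mathfrak R(T)]=O(T\,r(T,W))$ on $\mathcal F(T,W,d)$. This is minimax optimal when $d\ge C\log^3T$.*

*Proof Outline of Theorem 4.* Long batches make every estimate accurate. By Lemma 1, few batches contain a substantial change of the gradient at the played point. See Appendix B. □

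## 5 Online Nonconvex Optimization with SVO

We use the one-point estimator of Flaxman et al. (2005),
$$g_t=\frac d\delta f_t(x_t+\delta u_t)\,u_t,\qquad\delta=\epsilon/2,\tag{2}$$
where the $u_t$ are independent and uniform on the unit sphere.

**Theorem 5.** *Under SVO with $d\le T^{1/4}$, Algorithm 1 with estimator (2) and $m=\lceil T^{4/5}\rceil$ satisfies $\mathbb E[\mathfrak R(T)]=O(T\,r(T,W))$ on $\mathcal F(T,W,d)$. This is minimax optimal if also $d\ge C\log^3T$.*

In this range of dimensions, one function value per round is as useful as the entire function, up to a constant factor.

*Proof Outline of Theorem 5.* The estimator has bias at most $\epsilon/2$ and variance at most $4nd^2$, so the argument for Theorem 4 applies. See Appendix B. □

## 6 Conclusion

Exchanging the sum and the supremum in the function variation preserves sublinear local regret in high dimension only for budgets $W=T^{o(1)}$, and we have determined the rate up to constants. We have also determined the rate for exact gradients in each fixed dimension. We do not settle the transition between these regimes, the fixed-dimensional rates for SSGO and SVO, or the rate for SVO when $d>T^{1/4}$.

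# Supplementary Materials

## A Proofs of Section 3

### A.1 A Tree of Hard Nonconvex Functions

Fix integers $n\ge1$ and $k\ge\max\{n,2\}$. Let $\mathcal V$ be the set of non-root nodes of the complete $k$-ary tree of depth $n$, so that $|\mathcal V|\le2k^n$. We identify a leaf $a$ with its path $\{v_1,\dots,v_n\}\subset\mathcal V$, listed by depth.

An ordering $a_1,a_2,\dots$ of the leaves is *depth-first* if the leaves below each node are consecutive. In such an ordering, each node joins the current path at most once and leaves it at most once. For numbers $X_a$ indexed by leaves, let $\mathrm{TV}(X_a)$ be the maximum of $\sum_t|X_{a_t}-X_{a_{t-1}}|$ over depth-first orderings.

**Proposition 1.** *There is an absolute constant $C_0$ such that, for $d\ge C_0n^3\log k$, there are functions $F_a:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *$|F_a|\le C_0n$, $\|\nabla F_a\|\le C_0\sqrt n$, and $\nabla F_a$ is $C_0$-Lipschitz.*
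2. *For every $x$, $\mathrm{TV}(F_a(x))\le C_0k$.*
3. *For every $x$, at most one leaf satisfies $\|\nabla F_a(x)\|<1/C_0$.*

The proof has four steps.

#### Step 1: One coordinate per node

Fix the following scalar functions.

- $h:\mathbb R\to[0,1]$ is smooth, vanishes outside $(-3,2)$, is nondecreasing on $(-\infty,3/2]$, and has $h'>0$ on $[-2,3/2]$.
- $\phi$ is smooth and nondecreasing, vanishes on $(-\infty,1]$, is constant on $[4,\infty)$, and has $\phi'\ge1+|h'|$ on $[3/2,3]$.
- $\chi(y)=(1-2y)_+^2$ for $y\ge0$.

For $z\in\mathbb R^{\mathcal V}$, define
$$D_a(z)=\sum_{v\in\mathcal V}(-1-z_v)_+^2+\sum_{v\notin a}(z_v-1)_+^2,\qquad D_{a,i}(z)=D_a(z)+\sum_{j<i}(3-z_{v_j})_+^2,$$
$$J_a(z)=\sum_{i=1}^n\chi(D_{a,i}(z))\,h(z_{v_i})-\sqrt{1+D_a(z)},\qquad H_a(z)=\sum_{v\in a}\phi(z_v)+J_a(z).$$
The terms $\phi(z_v)$ reward progress along the path. The function $J_a$ pushes the next coordinate up and pulls wrong coordinates back.

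**Lemma 2.** *There are absolute constants $\beta\ge1$ and $\gamma\in(0,1)$ such that:*

*(a) $|\phi|,|\phi'|,|\phi''|\le\beta$, $\|\nabla J_a\|\le\beta$, and $\nabla J_a$ is $\beta$-Lipschitz.*

*(b) $\langle\nabla H_a(z),z\rangle\le4\sqrt n\,\|\nabla H_a(z)\|$.*

*(c) If $\|\nabla H_a(z)\|<\gamma$, then $a=\{v:z_v\ge2\}$.*

*(d) $\mathrm{TV}(J_a(z))\le2k+4\sum_{v:z_v>1}z_v^2$.*

*Proof.* (a) Each $D\in\{D_a,D_{a,i}\}$ has a $4$-Lipschitz gradient and satisfies $\|\nabla D\|^2\le8D$. Hence $\sqrt{1+D_a}$ and each summand $\chi(D_{a,i})h(z_{v_i})$ have bounded Lipschitz gradients, with absolute constants. On the closed support of summand $i$, we have $z_{v_i}\le2$ and $z_{v_j}\ge3-1/\sqrt2>2$ for $j<i$. These supports are therefore disjoint, and the same bounds hold for the sum.

(b) For $v\notin a$,
$$\partial_vH_a=-\lambda\,\partial_vD_a\quad\text{for some }\lambda\ge\frac1{2\sqrt{1+D_a}}.\tag{3}$$
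Every $D$ is nonincreasing in each path coordinate, so
$$\partial_{v_i}H_a\ge\phi'(z_{v_i})+\chi(D_{a,i})h'(z_{v_i})+\frac{|\partial_{v_i}D_a|}{2\sqrt{1+D_a}}.\tag{4}$$
Also, $\partial_{v_i}H_a=0$ when $z_{v_i}>4$. Thus $z_v\partial_vH_a\le0$ unless $v\in a$ and $|z_v|\le4$. The Cauchy–Schwarz inequality gives (b).

(c) If $\partial_{v_i}D_a\ne0$, then $z_{v_i}<-1$ and $h'(z_{v_i})\ge0$. So (3), (4) and $\|\nabla D_a\|^2=4D_a$ yield
$$\|\nabla H_a\|^2\ge D_a/(1+D_a).$$
Take $\gamma=\min\{\frac13,\frac12\min_{[-2,3/2]}h'\}$. The hypothesis then gives $D_a<1/8$. Hence all coordinates exceed $-2$, and those off the path are below $2$.

Suppose that $i$ is the first index with $z_{v_i}<3$. Then $D_{a,i}=D_a$, so $\chi(D_{a,i})\in[\frac12,1]$. By (4), $\partial_{v_i}H_a\ge\frac12h'(z_{v_i})\ge\gamma$ if $z_{v_i}\le3/2$, and $\partial_{v_i}H_a\ge1$ otherwise. Both cases contradict the hypothesis. So all path coordinates are at least $3$.

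(d) When $v$ joins or leaves the path, it changes $\sqrt{1+D_a}$ by at most $(z_v-1)_+$. This term therefore has variation at most $2\sum_v(z_v-1)_+$.

The remaining sum lies in $[0,1]$. Suppose that its $i$th summand is nonzero for some leaf. Then $z_{v_j}>2$ for $j<i$, while $z_{v_i}<2$ and all off-path coordinates are below $2$. So $v_{i-1}$ (the root if $i=1$) is the node reached by starting at the root and moving to the unique child with coordinate at least $2$, until there is none. This node, call it $v^*$, depends only on $z$.

Consequently, the sum is determined by which children of $v^*$, and which nodes with $z_v>1$, lie on the path. It changes at most $2k+2|\{v:z_v>1\}|$ times. Adding the two contributions proves (d). □

#### Step 2: Random directions

For the rest of A.1, equip $\mathbb R^d$ with the inner product $\langle x,y\rangle=\mathsf A[xy]$, where $\mathsf A[x]=\frac1d\sum_jx_j$. Products and scalar functions act entrywise. Norms and gradients on $\mathbb R^d$ refer to this inner product. The resulting space is isometric to Euclidean $\mathbb R^d$, so it suffices to prove Proposition 1 in it. We write $\|x\|_\infty=\max_j|x_j|$, and $\mathbb R^{\mathcal V}$ keeps its usual norm.

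Set
$$R=4000\sqrt n,\qquad s=5R^2,\qquad L=1000\beta,\qquad Q=[-R,R]^d.$$
Fix a smooth odd function $\kappa$ with $\kappa(y)=y$ for $|y|\le LR$, and with $0\le\kappa'\le1$, $|\kappa''|\le2/(LR)$ and $|\kappa|\le2LR$. Given vectors $u_v\in\mathbb R^d$, write $Uc=\sum_vc_vu_v$ and $U^*\xi=(\langle u_v,\xi\rangle)_v$.

**Lemma 3.** *If $d\ge C_0n^3\log k$ with $C_0$ large enough, there are $u_v\in[-1,1]^d$ such that:*

*(a) If $v\ne v'$, and $c,c'\in[0,\beta]^{\mathcal V}$ are supported on the strict ancestors of $v$ and $v'$ respectively, then $|\langle u_v\kappa'(Uc),u_{v'}\kappa'(Uc')\rangle|\le1/s$.*

*(b) If $c\in\mathbb R^{\mathcal V}$ has at most $s$ nonzero entries, then at least $3d/4$ entries of $Uc$ have absolute value at least $\|c\|/20$.*

*Proof.* Draw all entries independently and uniformly from $[-1,1]$. Note that $\|Uc\|_\infty\le\|c\|_1$.

(a) Fix $v,v',c,c'$, with $v$ at least as deep as $v'$. Then $u_v$ is independent of the other three factors. The inner product is thus an average of $d$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $1/(2s)$ with probability at most $2e^{-d/(8s^2)}$.

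Since $\kappa'$ is $1$-Lipschitz, rounding $c$ and $c'$ down to a grid of mesh $1/(4ns)$ changes the inner product by at most $1/(2s)$. There are at most $|\mathcal V|^2(4\beta ns+1)^{2n}=e^{O(n\log k)}$ rounded choices.

(b) Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). So, for a fixed unit vector $c$, each entry of $Uc$ has density at most $1/\sqrt2$, and lies in $[-0.1,0.1]$ with probability below $0.15$. By Hoeffding's inequality, more than $d/4$ entries do so with probability at most $e^{-d/50}$.

For each support of size at most $s$, take a $1/(20\sqrt s)$-net of the unit vectors with that support. These nets have $e^{O(n^2\log k)}$ points in total. Moving to the nearest net point changes each entry of $Uc$ by at most $1/20$.

Since $s=O(n)$, a union bound gives (a) and (b) simultaneously. □

Fix such vectors. Let $y_v=u_v\kappa'(Uc^{(v)})$ be any family in which each $c^{(v)}$ is as in (a). This includes $y_v=u_v$. By (a), the Gram matrix of any set $I$ of at most $s$ of these vectors has norm at most $2$. Hence
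$$\Big\|\sum_{v\in I}b_vy_v\Big\|^2\le2\|b\|^2,\qquad\sum_{v\in I}\langle y_v,\xi\rangle^2\le2\|\xi\|^2.\tag{5}$$
For $\xi\in Q$ we have $\|\xi\|\le R$. Since $s\ge2R^2+1$, it follows that
$$|\{v:|\langle y_v,\xi\rangle|\ge1\}|\le\sum_{v:|\langle y_v,\xi\rangle|\ge1}\langle y_v,\xi\rangle^2\le2R^2.\tag{6}$$

#### Step 3: Clipping the gradient

The periodic embedding in Step 4 needs gradient entries of size $O(R)$, whereas those of $H_a(U^*\xi)$ can be of order $n$. We now clip them while keeping the variation small.

**Lemma 4.** *There are $C^1$ functions $\tilde H_a$ on $Q$ such that, for $\xi\in Q$ and $w=\nabla\tilde H_a(\xi)$:*

*(a) $|\tilde H_a(\xi)|=O(n)$, $\|w\|_\infty\le3LR$, and $w$ is $O(1)$-Lipschitz in $\xi$.*

*(b) $\mathrm{TV}(\tilde H_a(\xi))=O(k)$.*

*(c) For every $S\subseteq\{1,\dots,d\}$ with $|S|\ge d/2$,*
$$\frac R2\mathsf A[\mathbf 1_S|w|]-\langle w,\xi\rangle\ge\frac R{200}\min\{1,\|\nabla H_a(U^*\xi)\|\}.$$

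*Proof.* For $c\in\mathbb R^a$, extended by zero to $\mathcal V$, put $\Gamma(c,\xi)=\langle\xi,\kappa(Uc)\rangle$. By (5),
$$|b^\top\nabla_c^2\Gamma\,b|=|\mathsf A[\xi\,\kappa''(Uc)(Ub)^2]|\le\frac4L\|b\|^2.\tag{7}$$
For weights $\theta\in[0,1]^a$, consider the system
$$c_v=\theta_v\phi'(\zeta_v),\qquad\zeta_v=\partial_{c_v}\Gamma(c,\xi)=\langle\xi,u_v\kappa'(Uc)\rangle\qquad(v\in a).\tag{8}$$
By (7), this is a fixed-point equation for $c$ with contraction factor $4\beta/L\le\frac12$. It has a unique solution, which is $C^1$ in $(\xi,\theta)$ by the implicit function theorem. Define
$$B(\xi,\theta)=\sum_{v\in a}\theta_v\phi(\zeta_v)-\langle c,\zeta\rangle+\Gamma(c,\xi).$$
By (8), the partial derivatives of the right side in $c$ and $\zeta$ vanish. Therefore
$$\nabla_\xi B=\kappa(Uc),\qquad\partial_{\theta_v}B=\phi(\zeta_v)\in[0,\beta].\tag{9}$$
Set $\tilde H_a(\xi)=B(\xi,\mathbf 1)+J_a(U^*\xi)$. With $z=U^*\xi$ and $b=\nabla J_a(z)$, we have
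$$w=\kappa(Uc)+Ub.$$
By (6), $b$ has at most $n+2R^2\le s$ nonzero entries.

(a) We have $B(\xi,0)=0$, so $0\le B\le\beta n$ by (9). Also $D_a(z)\le2R^2$ by (6). This bounds $\tilde H_a$. Next, $\|w\|_\infty\le2LR+\sqrt s\,\beta\le3LR$.

Let $c,c'$ solve (8) at $\xi,\xi'$. Then (5) and (7) give
$$\|c-c'\|\le\tfrac12\|c-c'\|+\sqrt2\beta\|\xi-\xi'\|.$$
Thus $\kappa(Uc)$ is $4\beta$-Lipschitz in $\xi$.

For $Ub$, let $I$ consist of $a$ and the nodes at which $U^*\xi$ or $U^*\xi'$ has absolute value at least $1$. Then $|I|\le n+4R^2\le s$. At both points, $\nabla J_a$ is supported on $I$ and is unchanged if the coordinates outside $I$ are set to zero. So (5) shows that $Ub$ is $2\beta$-Lipschitz.

(b) Fix $\xi$. Suppose $\theta$ equals $1$ from the top of the path down to a node $v$, and $0$ afterwards. Then $c$ and $B$ depend only on $v$, and we denote them by $c^v$ and $B_v$. At the root, both are zero. Let $v^-$ be the parent of $v$. By (9), $\Delta_v:=B_v-B_{v^-}$ lies in $[0,\beta]$.

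Let $y_v=u_v\kappa'(Uc^{v^-})$. If $\langle\xi,y_v\rangle\le1$, then $\phi(\zeta_v)=\phi'(\zeta_v)=0$ at $c=c^{v^-}$. The same $c$ therefore solves (8) as $\theta_v$ rises from $0$ to $1$, and $\Delta_v=0$.

The family $(y_v)$ has the form required for (6), so at most $2R^2$ nodes have $\Delta_v\ne0$. Since $B(\xi,\mathbf 1)=\sum_{v\in a}\Delta_v$, its variation is at most $4\beta R^2$. By Lemma 2(d) and (6), the variation of $J_a(z)$ is at most $2k+8R^2$. As $n\le k$, this proves (b).

(c) First suppose $\|c\|\le L$. Then $\|Uc\|_\infty\le L\sqrt n\le LR$, so $\kappa$ acts as the identity and $\zeta_v=z_v$ for $v\in a$. Hence $w=Ug$, where $g=\nabla H_a(z)$ has at most $s$ nonzero entries. By Lemma 3(b), at least $d/4$ indices in $S$ have $|w_j|\ge\|g\|/20$. By Lemma 2(b), $\langle w,\xi\rangle=\langle g,z\rangle\le R\|g\|/1000$. The left side of (c) is thus at least
$$R\|g\|\Big(\frac1{160}-\frac1{1000}\Big)\ge\frac{R\|g\|}{200}.$$

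Now suppose $\|c\|>L$. Since $\|c\|\le\beta\sqrt n\le LR$, Lemma 3(b) gives $\mathsf A[\mathbf 1_S|\kappa(Uc)|]\ge\|c\|/80$. We have $\Gamma(0,\xi)=0$, and $c_v\neq0$ only if $\zeta_v\in[1,4]$. Expanding $\Gamma$ about $c$ and using (7), we obtain
$$\langle\kappa(Uc),\xi\rangle=\Gamma(c,\xi)\le\langle c,\zeta\rangle+\frac2L\|c\|^2\le5\sqrt n\|c\|=\frac{R\|c\|}{800}.$$
Finally, $\|Ub\|\le\sqrt2\beta$, so $Ub$ changes the left side of (c) by at most $3\beta R$. That side is therefore at least $R(\|c\|/200-3\beta)\ge R$. □

#### Step 4: Periodic embedding

Let $q:\mathbb R\to[-1,1]$ be smooth and odd, with $q(y+4)=-q(y)$, $q\ge0$ on $[0,2]$, $q=0$ on $[0,\frac12]$, and $q=1$ on $[\frac34,2]$. Its antiderivative $p(y)=\int_2^yq$ is bounded and satisfies $p(y+4)=-p(y)$.

Let $\rho$ be smooth and $8$-periodic, with $|\rho|,|\rho'|\le1$, $\rho(y)=y$ on $[-\frac34,\frac34]$, and $\rho=0$ on $[2,6]$. Writing $y=x/R$, define
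$$F_a(x)=6LR^2\,\mathsf A[p(y)]-\tilde H_a(R\rho(y))+\tilde H_a(R\rho(y+4)).$$
The second term acts on the coordinates near minima of $p$, and the third on those near maxima.

*Proof of Proposition 1.* The gradient of the second term is $-\rho'(y)w$, where $w=\nabla\tilde H_a(\xi)$ and $\xi=R\rho(y)$. The factor $\rho'(y)$ has entries bounded by $1$ and is $O(1/R)$-Lipschitz in $x$. By Lemma 4(a), $w$ has entries of size $O(R)$ and is $O(1)$-Lipschitz. Their product is therefore $O(1)$-Lipschitz and has norm $O(R)$. The third term is handled identically, and the first has gradient $6LRq(y)$. All three terms are $O(n)$. This proves property 1. Property 2 follows from Lemma 4(b).

For property 3, let $S=\{j:y_j\in[-2,2)+8\mathbb Z\}$. Adding $4R$ to every coordinate of $x$ negates every $F_a$ and replaces $S$ by its complement. So we may assume $|S|\ge d/2$, and by periodicity that $y_j\in[-2,2)$ on $S$. Then $\xi$ vanishes off $S$. For $j\in S$, the $j$th entry of $\nabla F_a(x)$ is
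$$e_j=6LR\,q(y_j)-\rho'(y_j)w_j.$$
We claim that
$$\frac R2|w_j|-w_j\xi_j\le\frac{3R}2|e_j|\qquad(j\in S).\tag{10}$$
This is immediate if $|e_j|\ge|w_j|$, which is the case whenever $|y_j|>\frac34$, because $|w_j|\le3LR$. Otherwise, $|y_j|\le\frac34$ and $|6LRq(y_j)-w_j|<|w_j|$. Then $q(y_j)$ is nonzero and has the sign of $w_j$. So $y_j$ has that sign too, and $|y_j|>\frac12$. Since $\xi_j=Ry_j$, the left side of (10) is nonpositive. This proves the claim.

Summing (10) over $S$, dividing by $d$, and applying Lemma 4(c) gives
$$\|\nabla F_a(x)\|\ge\frac1{300}\min\{1,\|\nabla H_a(U^*\xi)\|\}.$$
The vector $U^*\xi$ does not depend on $a$. By Lemma 2(c), at most one leaf has $\|\nabla F_a(x)\|<\gamma/300$. □

### A.2 Proof of Theorem 1

We may assume $W\le T$, since $r(T,T)=1$. Let $n$ be the least positive integer with $\lceil2Wn\rceil^n\ge T$, and let $k=\lceil2Wn\rceil\le3Wn$. We first check that
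$$n\log k\le6\log T,\qquad1/n\ge r(T,W)/4.\tag{11}$$
Both statements are clear for $n=1$. For $n\ge2$, minimality gives $(Wn)^{n-1}<T$, so $n\log(Wn)\le2\log T$. The first inequality follows from $k\le(Wn)^3$.

For the second, it suffices to show $n\log(W\log T)\le4\log T$. If $n\ge\sqrt{\log T}$, this follows from $\log(W\log T)\le2\log(Wn)$. Otherwise, it follows from $n\log\log T\le\log T$ and $n\log W\le2\log T$.

By (11), $n^3\log k=O(\log^3T)$, so Proposition 1 applies. Visit the nodes of depth $n-1$ in lexicographic order, and the children of each in an independent uniformly random order. This gives a depth-first ordering $a_1,a_2,\dots$ of the leaves. Put
$$f_t(x)=\frac{F_{a_t}(\sqrt n\,x)}{3C_0n},\qquad t\le T.$$
By properties 1 and 2, every realization lies in $\mathcal F(T,W,d)$.

Suppose $k$ does not divide $t$, which holds for at least $T/2$ rounds. Given the past and the agent's randomness, $a_t$ is uniform over at least two leaves. By property 3, with conditional probability at least $1/2$,
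$$\|\nabla f_t(x_t)\|^2\ge\frac1{9C_0^4n}.$$
Hence $\mathbb E[\mathfrak R(T)]\ge T/(36C_0^4n)$. Some fixed realization attains this bound, and (11) completes the proof. □

### A.3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $\psi_j=f_{t_j}-f_{s_j}$. Each $\nabla\psi_j$ is $2$-Lipschitz, and $\sum_j|\psi_j(x)|\le W$ for every $x$. Let $e_j$ be the unit vector along $\nabla\psi_j(y)$. Let $Z$ be a centered Gaussian on the span of the $e_j$, with covariance $\tau^2I$ and $\tau=\epsilon/(4\sqrt q)$. Then $\mathbb E\|Z\|\le\epsilon/4$, and Gaussian integration by parts gives
$$\mathbb E[\psi_j(y+Z)\langle Z,e_j\rangle]=\tau^2\,\mathbb E\langle\nabla\psi_j(y+Z),e_j\rangle\ge\tau^2\epsilon/2.$$
Summing over $j$ and bounding the maximum by fourth moments, we get
$$q\tau^2\epsilon/2\le W\,\mathbb E\max_j|\langle Z,e_j\rangle|\le W\tau(3q)^{1/4}.$$
Substituting $\tau$ proves the claim. □

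The next lemma refines the usual telescoping argument, as in Theorem 2 of Guan et al. (2024).

**Lemma 5.** *Let $(f_i)$ satisfy Assumption 1 and have pointwise variation at most $W$. Split the indices into $E$ intervals, and suppose $y_{i+1}=y_i-G_i$ within each interval. If the $y_i$ take at most $N$ distinct values, then*
$$\sum_i\|\nabla f_i(y_i)\|^2\le4E+2NW+\sum_i\|G_i-\nabla f_i(y_i)\|^2.$$

*Proof.* Smoothness gives
$$\|\nabla f_i(y_i)\|^2\le2\big(f_i(y_i)-f_i(y_i-G_i)\big)+\|G_i-\nabla f_i(y_i)\|^2.$$
Over one interval, the differences in parentheses sum to at most $2+\sum|f_i(y_i)-f_{i-1}(y_i)|$, where the sum omits the first index of the interval. Grouping these last terms, over all intervals, by the value of $y_i$ bounds their total by $NW$. □

Now take $n$ and $\epsilon$ from (1). Let $\bar f_i$ be the average loss in the $i$th complete batch, $y_i$ the point played in it, and $\hat g_i$ the estimate obtained.

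**Lemma 6.** *If $\|\hat g_i-\nabla\bar f_i(y_i)\|\le\epsilon$ for all complete batches, then Algorithm 1 satisfies $\mathfrak R(T)\le21T/n+2mT^{1/10}$.*

*Proof.* This is trivial for $n=1$, so let $n\ge2$. The sequence $(\bar f_i)$ is an average of $m$ subsequences of $(f_t)$. It therefore satisfies Assumption 1 and has pointwise variation at most $W$.

Between two successive writes to $G(y)$, the vector $\nabla\bar f_i(y)$ changes by more than $\epsilon$. Lemma 1, whose proof applies to sequences of any length, allows at most $K+1$ writes at $y$. Every played point is reached from $0$ in fewer than $n$ steps. So the number of distinct points played in complete batches is $N\le(K+1)^n$.

The step used in batch $i$ is within $4\epsilon$ of $\nabla\bar f_i(y_i)$. Lemma 5 with $E\le T/(mn)+1$ gives
$$m\sum_i\|\nabla\bar f_i(y_i)\|^2\le20T/n+m(4+2NW).$$

Call batch $i$ *unstable* if two of its rounds have gradients at $y_i$ that differ by at least $\epsilon$. By Lemma 1, there are at most $NK$ unstable batches. Each of these, and the possible incomplete batch, costs at most $m$. Any other batch costs
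$$m\|\nabla\bar f_i(y_i)\|^2+\sum_{t\text{ in batch }i}\|\nabla f_t(y_i)-\nabla\bar f_i(y_i)\|^2\le m\|\nabla\bar f_i(y_i)\|^2+m/n.$$
Since $K\ge2W+5$, we obtain
$$\mathfrak R(T)\le21T/n+m(5+2NW+NK)\le21T/n+2mNK.$$
Finally, $K+1\le(11Wn)^4$, so $NK\le(11Wn)^{8n}\le T^{1/10}$ by (1). □

*Proof of Theorem 2.* Under SGO, the hypothesis of Lemma 6 holds with zero error. By (1), $1/n=O(r(T,W))$. Since $r(T,W)\ge1/\log T$, the term $2T^{1/10}$ is also $O(T\,r(T,W))$. □

### A.4 Proof of Theorem 3

**Upper bound.** Let $n=\lfloor(T/W)^{1/(d+1)}/(7\sqrt d)\rfloor$. If $n=0$, the bound $\mathfrak R(T)\le T$ suffices.

Otherwise, obtain $G_t$ by rounding each coordinate of $\nabla f_t(x_t)$ toward zero to a multiple of $(nd)^{-1/2}$. Start each epoch at $0$ and update $x_{t+1}=x_t-G_t$. End the epoch once it has lasted $n$ rounds or its observed regret has reached $8$.

There are at most $T/n+\mathfrak R(T)/8+1$ epochs. By the Cauchy–Schwarz inequality, all played points have norm at most $\sqrt{8n}$. They lie on the lattice, so there are $N\le(7n\sqrt d)^d$ of them. Each squared rounding error is at most $1/n$. Applying Lemma 5 and rearranging gives
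$$\mathfrak R(T)\le10T/n+8+4W(7n\sqrt d)^d=O\big(\sqrt d\,T^{d/(d+1)}W^{1/(d+1)}\big).$$

**Lower bound.** Let $n=2^J$ be the least power of two with $n\ge(T/W)^{1/(d+1)}$, and let $k=\lceil Wn\rceil$. Visit the unit cubes of $[0,n]^d$ in a depth-first order of the dyadic tree, spending $k$ rounds in each. This supplies $kn^d\ge T$ rounds.

In a given round, let $p_j$ be the center of the current dyadic cube of side $2^j$, for $0\le j\le J$. Let $p_{-1}=p_0\pm(\frac14,0,\dots,0)$, with a fresh uniform sign. Set $\lambda=3\sqrt d$. Fix a smooth $\omega:\mathbb R\to[0,1]$ with $\omega=1$ on $(-\infty,1]$, $\omega=0$ on $[2,\infty)$, and $|\omega'|\le2$. Define
$$\Delta_t(x)=\sum_{j=0}^J(p_{j-1}-p_j)\,\omega\Big(\frac{\|x-p_j\|}{\lambda2^j}\Big).$$
We have $\|p_{j-1}-p_j\|\le\sqrt d\,2^{j-2}$ and $\|p_{-1}-p_j\|\le\lambda2^j/6$. In particular, $\Delta_t(p_{-1})=p_{-1}-p_J$.

The Jacobian of term $j$ has norm at most $1/6$. It vanishes unless $\|x-p_{-1}\|/(\lambda2^j)\in(\frac56,\frac{13}6)$, which holds for at most two values of $j$. So $\Delta_t$ is $\frac12$-Lipschitz. Its second derivatives are bounded by $\sum_jO_d(2^{-j})=O_d(1)$.

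The support of $\Delta_t$ lies in the open ball of radius $3\lambda n$ about $p_J$. Extend $\Delta_t$ periodically with respect to $\ell\mathbb Z^d$, where $\ell=6\lambda n$, and put $\Phi_t(x)=x-p_J-\Delta_t(x)$. Then $\|\Phi_t(x)-\Phi_t(x')\|\ge\frac12\|x-x'\|$, and $\Phi_t(p_{-1}+z)=z$ for $z\in\ell\mathbb Z^d$.

Let $\psi(0)=0$ and $|\psi'(y)|=\min\{1,\mathrm{dist}(y,\ell\mathbb Z)\}$, with $\psi'$ changing sign at each multiple of $\ell$. Set $F_t(x)=\sum_{i=1}^d\psi(\Phi_t(x)_i)$. Then $|F_t|=O_d(n)$, and $\nabla F_t$ is bounded and Lipschitz with constants $O_d(1)$. Moreover,
$$\|\nabla F_t(x)\|\ge\tfrac12\min\{1,\mathrm{dist}(\Phi_t(x),\ell\mathbb Z^d)\}\ge\tfrac14\min\{1,\mathrm{dist}(x,p_{-1}+\ell\mathbb Z^d)\}.$$
The two possible sets $p_{-1}+\ell\mathbb Z^d$ are at distance $\frac12$ from each other. Hence $\|\nabla F_t(x_t)\|\ge1/16$ with conditional probability at least $\frac12$.

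To bound the variation, fix $x$ and note that
$$|F_t(x)-F_{t-1}(x)|\le\sqrt d\,\|\Delta_t(x)-\Delta_{t-1}(x)\|.$$
For each $j$, only $O_d(1)$ cubes of side $2^j$ can make term $j$ nonzero at $x$. For $j\ge1$, this term therefore changes $O_d(1)$ times, by $O_d(2^j)$ each time. Term $0$ changes $O_d(k)$ times, by at most $\frac12$ each time. The total is $O_d(n+k)=O_d(Wn)$.

Thus $f_t(x)=F_t(\sqrt n\,x)/(C_dn)$ defines a sequence in $\mathcal F(T,W,d)$ for $C_d$ large enough. Its expected regret is $\Omega_d(T/n)$. Fixing a realization of the signs that attains this bound completes the proof. □

## B Proofs of Sections 4 and 5

Suppose that, given the past, $g_t$ has mean within $\epsilon/2$ of $\nabla f_t(x_t)$ and variance at most $\nu^2$. The centered errors are martingale differences, so their average over a batch has second moment at most $\nu^2/m$. By Chebyshev's inequality and a union bound over at most $T/m$ batches, the hypothesis of Lemma 6 fails with probability at most $4\nu^2nT/m^2$. On failure, the regret is at most $T$. For $m=\lceil T^{4/5}\rceil$, this gives
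$$\mathbb E[\mathfrak R(T)]\le21T/n+4T^{9/10}+4\nu^2nT^{2/5}.\tag{12}$$

Under SSGO, the bias is zero and $\nu^2=\sigma^2\le\sqrt T$.

Under SVO, the conditional mean of (2) is the gradient at $x_t$ of the average of $f_t$ over a ball of radius $\delta$ (Flaxman et al., 2005). By smoothness, it is within $\delta=\epsilon/2$ of $\nabla f_t(x_t)$. Since $\|g_t\|\le d/\delta$, we may take $\nu^2=4nd^2\le4n\sqrt T$.

In both cases $n\le\log T$, so the last two terms of (12) are $O(T^{9/10}\log^2T)=O(T\,r(T,W))$. The first term is $O(T\,r(T,W))$ by (1). This proves the upper bounds in Theorems 4 and 5.

Optimality follows from Theorem 1. Indeed, an exact gradient is an admissible stochastic gradient, and full information determines every function value. □
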